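# Distributed Non-Lipschitzian Optimization over Directed Networks with Locally Fixed Step-Sizes: A Fractional Algorithm and the Optimal Convergence Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed convex optimization with a common variable, private variables, and globally coupling equality and nonlinear inequality constraints, without Lipschitz conditions. Over undirected networks, such problems are solved by time-invariant iterations with locally chosen step-sizes. We determine what becomes of this property over directed networks. First, a proximal algorithm with fractional-order memory is constructed. It converges on every strongly connected, possibly weight-unbalanced network, for arbitrary positive local step-sizes and inexact subproblems. Its last-iterate optimality residual is $O(k^{-1/3})$. More generally, if the asymmetry of the network is bounded by an angle $\theta\in(0,\pi/2]$, the residual is $O(k^{-(\pi-\theta)/(\pi+\theta)})$. The same rate resumes after any change of the problem, without a restart. Second, this exponent is proved optimal for every $\theta$ among linear time-invariant methods that solve one subproblem per agent and iteration, whatever their memory.

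## I. Introduction

Let the agents $\mathcal V=\{1,\dots,m\}$ communicate over a directed network $\mathcal G=(\mathcal V,\mathcal E)$, where $(j,i)\in\mathcal E$ means that $j$ can send to $i$. Their task is to

$$
\underset{x,\,v_1,\dots,v_m}{\text{minimize}}\ \sum_{i=1}^m f_i(x,v_i)\qquad\text{subject to}\quad \sum_{i=1}^m\mathcal C_i(x,v_i)\in\{0\}^{c_1}\times\mathbb R_-^{c_2}. \tag{1}
$$

Here $x$ is common to all agents, while $v_i$, $f_i$ and $\mathcal C_i$ are private to agent $i$. The convex function $f_i$ may take the value $+\infty$, so it can contain local constraints and linear composite terms.

Over undirected networks, several exact methods need no global information to set their step-sizes [2], [3]. Ran, Li, Zheng, Li and Tang [1] obtained such a method for non-Lipschitzian problems with both edge-based and globally coupling constraints. Their squared optimality residual is $o(1/k)$ when the subproblem errors decay geometrically. They left directed and weight-unbalanced networks open.

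Existing methods for directed networks give up part of this guarantee. Subgradient-push [4] uses vanishing step-sizes and bounded subgradients. Gradient tracking [5], [6] uses smoothness and a network-dependent step-size bound. Coupling constraints over directed networks are treated in [7], [8], in the former by increasing the number of consensus rounds per iteration.

Two obstacles are apparent. First, the dynamics that work on undirected networks can be unstable on directed ones [9], and standard second-order consensus with fixed gains is unstable on long directed rings [10]. Second, the usual remedy of a small step-size is calibrated by Lipschitz constants and a spectral gap. The former need not exist in (1), and no agent knows the latter.

This paper removes both obstacles by lowering the order of the dynamics below one. The contributions are threefold.

1. A fractional algorithm is designed for (1). With one universal choice of coefficients, it converges on every strongly connected network for all positive local step-sizes. Apart from the usual push-sum weights, none of its coefficients changes with time.
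2. An angle $\theta$ is introduced to measure the asymmetry of a network. The last-iterate residual is proved to be $O(k^{-\gamma})$, where
$$
\gamma=\frac{\pi-\theta}{\pi+\theta}.
$$
Every network admits $\theta=\pi/2$, which gives $\gamma=1/3$. For $\theta<\pi/3$, and in particular on undirected networks, the rate improves on that of [1].
3. The exponent is shown to be optimal. Suppose a linear time-invariant method, solving one subproblem per agent and iteration, stays bounded on all networks of angle $\theta$. Then it fails to achieve $o(k^{-\gamma})$ even for a scalar linear program shared by two agents.

Several ingredients are borrowed. The relation between fractional order and the arguments of Laplacian eigenvalues appears in [11] for consensus, and fractional dynamics for convex optimization appear in [12]. Discrete fractional calculus is developed in [13], Volterra equations with accretive operators in [14], and the passage from positive symbols to discrete energy estimates in [15]. Function-theoretic limits on the linear rates of distributed methods were obtained in [16]. To our knowledge, the kernel (4) and Theorems 1 and 2 are new.

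*Notations:* A sequence $(\psi_k)_{k\ge0}$ is identified with the series $\psi(q)=\sum_k\psi_kq^k$. We write $u=1-q$ and $D=q\,d/dq$, so that $u\psi$ has coefficients $\psi_k-\psi_{k-1}$ for $k\ge1$, and $D\psi$ has coefficients $k\psi_k$. All powers are principal. Matrices of size $m\times m$ act blockwise on stacked vectors, and multiplication or division by a vector in $\mathbb R^m$ is agentwise. The numerical range of a matrix $B$ is the convex set $\{\langle B\xi,\xi\rangle:\|\xi\|=1\}$, with $\xi$ complex. Indicator functions and projections are denoted by $\mathcal I$ and $\mathcal P$. Positive constants $c,C$ may change from line to line.

*Organization:* Section II develops the problem and the algorithm. Section III analyzes convergence, and Section IV gives the matching limit. Sections V and VI contain discussions and the conclusion. Proofs are in the Appendix.

## II. Problem Development and Algorithm Design

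**Assumption 1.**

(i) $\mathcal G$ is strongly connected. The matrix $W$ is column-stochastic, $W_{ii}\ge1/2$, and for $i\ne j$ one has $W_{ij}>0$ exactly when $(j,i)\in\mathcal E$.

(ii) Each $f_i$ is proper, closed and convex. The first $c_1$ components of $\mathcal C_i$ are affine, and the others are real-valued and convex.

(iii) The system (2) below has a solution.

*Remark 1.* Part (i) holds if each agent keeps one half of what it holds and divides the rest equally among its out-neighbors. Part (iii) follows from solvability and Slater's condition.

The problem of [1] takes the form (1) when its composite terms and local constraints are placed in $f_i$ and its edge constraints are appended to $\mathcal C_i$. This lengthens the multiplier by the total edge dimension. Consensus constraints need not be appended, since $x$ represents them.

### A. Local First-order Condition

Put $\Omega=\mathbb R^{c_1}\times\mathbb R_+^{c_2}$ and $z=(x,s)$. For $s\in\Omega$, let $\mathcal A_i(z,v_i)$ consist of all $((y^x,y^s),y^v)$ such that

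$$
(y^x,y^v)\in\partial_{(x,v_i)}\big(f_i+\langle s,\mathcal C_i\rangle\big)(x,v_i),\qquad y^s\in\partial\mathcal I_\Omega(s)-\mathcal C_i(x,v_i).
$$

For $s\notin\Omega$, let it be empty. This is the operator of a closed proper saddle function, so it is maximally monotone [18, Cor. 37.5.2]. A *KKT point* is a triple of stacked vectors $(z^*,v^*,y^*)$ with

$$
(y_i^*,0)\in\mathcal A_i(z_i^*,v_i^*)\ \ (i\in\mathcal V),\qquad z_1^*=\dots=z_m^*,\qquad \sum_iy_i^*=0. \tag{2}
$$

Summing over $i$ shows that a KKT point yields a solution of (1) and a multiplier. Accuracy is measured by the residual of (2):

$$
\mathrm{Res}^2=\sum_i\mathrm{dist}^2\big((y_i,0),\mathcal A_i(z_i,v_i)\big)+\sum_{(j,i)\in\mathcal E}\|z_i-z_j\|^2+\Big\|\sum_iy_i\Big\|^2 .
$$

### B. The Angle of a Network

Let $p>0$ satisfy $Wp=p$, and put $P=\mathrm{diag}(p)^{-1}W\mathrm{diag}(p)$. Then $P$ is row-stochastic and $p^{\rm T}P=p^{\rm T}$. For $\theta\in(0,\pi/2]$, define

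$$
\Lambda_\theta=\{\lambda\in\mathbb C:\ |\arg\lambda|+|\arg(1-\lambda)|\le\theta\}\cup\{0,1\}. \tag{3}
$$

This is the convex lens with vertices $0,1$ and half-angle $\theta$. We write $W\in\mathcal W_\theta$ if the numerical range of $P$, in the inner product weighted by $p$, lies in $\Lambda_\theta$.

*Remark 2.* The lens $\Lambda_{\pi/2}$ is the disc with diameter $[0,1]$, and $2P-I$ is a contraction by Jensen's inequality. Hence **every** $W$ in Assumption 1 belongs to $\mathcal W_{\pi/2}$.

On an undirected network with the weights of Remark 1, $P$ is self-adjoint, so $W\in\mathcal W_\theta$ for all $\theta$.

For an intermediate example, let $4W-3I$ be a convex combination of permutation matrices whose cycles have length at most three. The numerical range then lies in the convex hull of $1$, $1/2$ and $(3+e^{\pm2\pi\mathrm i/3})/4$. Thus $W\in\mathcal W_{5\pi/18}$, whatever the size of the network.

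### C. Distributed Algorithm Design

Fix $\theta\in(0,\pi/2]$ and set

$$
\nu=\frac{2(\pi-\theta)}{\pi},\qquad \beta=\frac{\pi}{\pi+\theta},\qquad \gamma=\frac{\nu\beta}{2}=\frac{\pi-\theta}{\pi+\theta}.
$$

The algorithm is generated by the kernel

$$
H(q,\lambda)=u^{-\gamma}\,(1-\lambda+u^{\nu}\lambda)^{\beta}=\sum_{n\ge0}h_n(\lambda)q^n. \tag{4}
$$

Since $1-u^\nu=O(q)$, each $h_n$ is a real polynomial of degree at most $n$, and $h_0=1$. Moreover, $H(q,1)=u^\gamma$.

---

**Algorithm 1**

**Initialization:** Agent $i$ selects any step-size $\alpha_i>0$ and any symmetric matrix $Q_i\succ0$, and sets $w_{i,0}=1/\alpha_i$.

**For** $k=0,1,\dots$, agent $i$ performs the following steps.

1. Form
$$
\hat z_{i,k}=-\sum_{j<k}\big[h_{k-j}(W)(w_jz_j)\big]_i,\qquad \hat v_{i,k}=-\sum_{j<k}h_{k-j}(1)\,v_{i,j},
$$
where $w_j$ and $z_j$ are the stacked vectors at iteration $j$.

2. Find $(z_{i,k},v_{i,k})$ such that, for some $\|\zeta_{i,k}\|\le\varepsilon_k$,
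$$
\big(\hat z_{i,k}-w_{i,k}z_{i,k},\ Q_i(\hat v_{i,k}-v_{i,k})\big)+\zeta_{i,k}\in\mathcal A_i(z_{i,k},v_{i,k}). \tag{5}
$$

3. Set $y_{i,k}=\hat z_{i,k}-w_{i,k}z_{i,k}$ and $w_{i,k+1}=[Ww_k]_i$.

---

*Remark 3.* Step 2 is a strongly convex subproblem of the kind used in [1, Prop. 1]. With $\hat z_{i,k}=(\hat x,\hat s)$ and $w=w_{i,k}$, the agent minimizes

$$
f_i(x,v)+\frac w2\Big\|x-\frac{\hat x}{w}\Big\|^2+\frac12\|v-\hat v_{i,k}\|^2_{Q_i}+\frac1{2w}\big\|\mathcal P_\Omega(\hat s+\mathcal C_i(x,v))\big\|^2
$$

and sets $s=\mathcal P_\Omega(\hat s+\mathcal C_i(x,v))/w$. The $w_{i,k}$ are push-sum weights [17].

One communication round per iteration suffices. From the vectors $W^l(w_jz_j)$ with $j+l=k-1$, a single exchange produces those with $j+l=k$ and $l\ge1$. Section V shows how to compress this history.

*Remark 4.* For $\theta=\pi/2$, the kernel is $(1-q\lambda)^{2/3}(1-q)^{-1/3}$. It is the cube root of $(1-q\lambda)^2/(1-q)$, which is the kernel of gradient tracking up to a delay. The root keeps the singularity at $q=1$ that enforces exact agreement, and it moves all values into the right half-plane.

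## III. Convergence Analysis

Normalize $p=\lim w_k$. Since $W$ is primitive, $\|w_k-p\|\le C\tau^k$ for some $\tau\in(0,1)$, and the weights are bounded away from zero.

Give the pairs $(z,v)$ the inner product $\sum_i(p_iz_i^{\rm T}z_i'+v_i^{\rm T}Q_iv_i')$. In it, the product $\mathcal A$ of the operators $\mathrm{diag}(p_iI,Q_i)^{-1}\mathcal A_i$ is maximally monotone. Let $\Pi$ be the orthogonal projection onto $\mathcal U=\{(z,v):z_1=\dots=z_m\}$, and put $\Pi^\perp=I-\Pi$. Let $P$ act as the identity on $v$. Then $P=I$ on $\mathcal U$, and $\mathcal U^\perp$ is invariant under $P$.

Set $\xi_k=(w_kz_k/p,\ v_k)$ and $g_k=(y_k/p,\ \hat v_k-v_k)$. Steps 1 and 3 say that $g=-H(q,P)\xi$. Define

$$
\psi_k=\Pi\xi_k+\Pi^\perp g_k,\qquad r_k=\Pi g_k+\Pi^\perp\xi_k .
$$

Inverting $H(q,P)$ on $\mathcal U^\perp$ gives

$$
r=-K\psi,\qquad K=u^\gamma M,\qquad M=I_{\mathcal U}\oplus\big[(I-P+u^\nu P)|_{\mathcal U^\perp}\big]^{-\beta}. \tag{6}
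$$

The isometry $(\xi,g)\mapsto(\psi,r)$ maps the graph of $\mathcal A$ onto the graph of Spingarn's partial inverse $\mathcal T$, which is maximally monotone [19]. The zeros of $\mathcal T$ are the vectors $\psi^*=(z^*+y^*/p,\ v^*)$ formed from KKT points. By (5),

$$
\mathrm{dist}\big((\psi_k,r_k),\mathrm{gra}\,\mathcal T\big)\le\eta_k,\qquad \mathrm{Res}_k\le C(\|r_k\|+\eta_k), \tag{7}
$$

where $\eta_k=C\big(\varepsilon_k+\tau^k(\|\psi_k\|+\|r_k\|)\big)$.

Thus Algorithm 1 is an inexact proximal point method of order $\gamma$, with a nonsymmetric preconditioner $M$. The first lemma shows that the reduced order compensates for this asymmetry.

**Lemma 1.** *Let $W\in\mathcal W_\theta$. For some $\delta>0$, $M$ extends analytically to the slit disc $\{|q|<1+2\delta\}\setminus[1,\infty)$, and $M$ and $M'$ are bounded there. Moreover, for $|q|<1$ and all complex vectors $\psi$,*

$$
\mathrm{Re}\langle K(q)\psi,\psi\rangle\ge c|u|^\gamma\|\psi\|^2,\qquad \|K\|\le C|u|^\gamma,\qquad \|DK\|\le C|u|^{\gamma-1}. \tag{8}
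$$

*Proof.* See Appendix A.

For an integer $N\ge2$, put $\varrho=1-1/N$. Let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ be the normalized $L^2$ inner product and norm on the circle $|q|=\varrho$. For power series, Parseval's identity reads $\langle\psi,r\rangle_N=\sum_k\varrho^{2k}\langle\psi_k,r_k\rangle$. On this circle $|u|\asymp1/N+|\arg q|$. Since $\gamma<1$,

$$
J_N:=\big\||u|^{\gamma/2-1}\big\|_N\asymp N^{(1-\gamma)/2},\qquad \big\||u|^{-\gamma/2}\big\|_N\le C. \tag{9}
$$

The second lemma turns (8) into a bound on every iterate.

**Lemma 2.** *Let $\psi,r,e$ be series with real coefficients that converge for $|q|<1$. Suppose that $r=-K\psi+e$ and $r_k\in\mathcal T\psi_k$ for all $k$. Suppose also that $0\in\mathcal T\psi^*$ with $\|\psi^*\|\le E$, and that for all $N\ge2$,*

$$
\big\||u|^{-\gamma/2}e\big\|_N+\big\||u|^{1-\gamma/2}De\big\|_N\le EJ_N. \tag{10}
$$

*Then $\|r_k\|\le CE(k+1)^{-\gamma}$ and $\|\psi_k\|\le CE$ for all $k$. In addition,*

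$$
\|\psi_N-\psi_j\|^2\le CE^2(N-j)/N\qquad(N/2\le j\le N). \tag{11}
$$

*Proof.* See Appendix B.

**Theorem 1.** *Let $W\in\mathcal W_\theta$, and let $\alpha_i>0$ and $Q_i\succ0$ be arbitrary. Suppose that, from some iteration $k_0\ge0$ on, Algorithm 1 is applied to a fixed problem satisfying Assumption 1, with*

$$
\varepsilon_k\le\bar\varepsilon\,(k-k_0+1)^{-1-\gamma/2}.
$$

*The pairs $(z_j,v_j)$ with $j<k_0$ may be arbitrary. For any KKT point, put*

$$
E=\|(z^*,v^*,y^*)\|+\bar\varepsilon+\max_{j<k_0}\|(z_j,v_j,y_j)\|,
$$

*where the maximum is zero if $k_0=0$. Then:*

*(i) $(z_k,v_k,y_k)$ converges to a KKT point;*

*(ii) for all $k\ge k_0$, one has $\|(z_k,v_k,y_k)\|\le CE$ and*

$$
\mathrm{Res}_k\le CE\,(k-k_0+1)^{-(\pi-\theta)/(\pi+\theta)} .
$$

*The constant $C$ depends only on $W$, $\theta$, the $\alpha_i$ and the $Q_i$.*

*Proof.* See Appendix C.

*Remark 5.* With $\theta=\pi/2$, each agent needs only its out-degree, and $\mathrm{Res}_k=O(k^{-1/3})$ on every strongly connected network. The constant $C$ depends neither on the functions nor on $k_0$. Hence the agents need not detect a change of the problem. For $k_0=0$, errors of order $k^{-3/2}$ are admissible for every $\theta$.

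## IV. Performance Limit

Consider problems without private variables, on networks with doubly stochastic $W$.

**Definition 1.** A *time-invariant method* consists of an integer $R\ge1$ and real polynomials $G_n^x,G_n^s$ of degree at most $Rn$, for $n\ge0$, with $G_0^x,G_0^s\ge0$. It generates

$$
x_k=-\sum_{j\le k}G^x_{k-j}(W)y_j^x,\qquad s_k=-\sum_{j\le k}G^s_{k-j}(W)y^s_j,\qquad (y^x_{i,k},y^s_{i,k})\in\mathcal A_i(x_{i,k},s_{i,k}).
$$

Each agent thus evaluates $\mathcal A_i$ or a resolvent once per iteration. It may communicate $R$ times, send arbitrarily long messages, use its entire history, and treat primal and dual variables differently. Algorithm 1 with exact subproblems and $\alpha_i=\alpha$ corresponds to $G^x=G^s=\alpha/H$.

The test problems are the scalar linear programs

$$
\text{minimize}\ \sum_ib_ix\qquad\text{subject to}\quad\sum_i(\omega x-a_i)=0,\qquad\omega>0. \tag{12}
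$$

The test networks are $W_m=\varphi(S_m)$ for $m\ge2$, where $S_m$ is the $m\times m$ cyclic shift and

$$
\varphi(t)=\frac{(1+t)^\chi}{(1+t)^\chi+(1-t)^\chi},\qquad\chi=\frac{2\theta}{\pi}.
$$

For $\theta=\pi/2$, they are the directed rings $W_m=(I+S_m)/2$.

**Theorem 2.** *Each $W_m$ is doubly stochastic and belongs to $\mathcal W_\theta$. Suppose that a time-invariant method has bounded iterates for every problem (12) on every $W_m$. Run it on the two-agent network*

$$
W=\begin{bmatrix}3/4&1/4\\1/4&3/4\end{bmatrix}
$$

*with $\omega=1$. Then, for all $(a,b)\in\mathbb R^4$ outside a proper linear subspace,*

$$
\limsup_{k\to\infty}\ k^{(\pi-\theta)/(\pi+\theta)}\,\mathrm{Res}_k>0 .
$$

*Proof.* See Appendix D.

*Remark 6.* Theorems 1 and 2 identify $(\pi-\theta)/(\pi+\theta)$ as the exact exponent of time-invariant methods on $\mathcal W_\theta$. In particular, boundedness on all directed rings already limits a method to $k^{-1/3}$ on a network of two agents.

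## V. Discussions

*1) Discussions on step-sizes:* Theorem 1 imposes no upper bound on $\alpha_i$. The only shared parameter is $\theta$, and $\theta=\pi/2$ is always valid. On undirected networks, a small $\theta$ gives $\mathrm{Res}_k^2=O(k^{-2+\epsilon})$ for any prescribed $\epsilon>0$. Halpern's iteration [21] attains $O(k^{-2})$ for nonexpansive maps, but its coefficients depend on the time since the last restart.

*2) Discussions on memory:* The history can be compressed by sums of exponentials, as in fast convolution [22]. Take $\theta=\pi/2$, $k_0=0$, exact subproblems and a horizon $N$. Only the series $(1-q)^a$ with $a\in\{2/3,\pm1/3\}$ occur. For $n\ge1$, their $n$th coefficient is

$$
-\frac{\sin\pi a}{\pi}\int_0^1t^{\,n-1}\,t^{-a}(1-t)^a\,dt .
$$

Split $[0,1]$ at the points $1-2^{-j}$ for $j\le\lceil\log_2N\rceil$. For $n\le N$, the function $t^{n-1}$ is bounded by $3$ on the disc concentric with each piece and three times as wide. Gaussian quadrature with $l$ nodes per piece therefore has error $O(9^{-l})$. So $O(\log^2N)$ nodes reproduce all these coefficients within $N^{-4}$.

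Each node $t$ is realized by one recursion $\phi_{k+1}=W(t\phi_k+\text{input}_k)$, or by its local analogue with $W$ replaced by $I$. Step 1 then changes by at most $CN^{-2}\max_{j<k}\|(z_j,v_j)\|$, which acts as an error in (5).

Take $\bar\varepsilon=\|(z^*,v^*,y^*)\|$. By induction and Theorem 1(ii), this error is admissible for all $k\le N$ once $N$ exceeds a threshold independent of the functions. Thus $O(\log^2N)$ stored and transmitted vectors per agent preserve the rate for $N$ iterations.

*3) Discussions on the scope of the limit:* Theorem 2 uses a common variable together with a coupling constraint, and it lets $\omega$ be arbitrarily large. It therefore concerns the unified, non-Lipschitzian problem. It does not cover time-dependent coefficients, nonlinear tuning rules, or several subproblems per iteration. Such methods can be faster: [7] obtains an ergodic $O(1/k)$ rate, under its own assumptions, with a growing number of consensus rounds.

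## VI. Conclusion

Locally fixed step-sizes can be retained on directed, weight-unbalanced networks if the iteration is given fractional-order memory. The resulting algorithm solves (1) without Lipschitz conditions or global information. Its last-iterate exponent $(\pi-\theta)/(\pi+\theta)$ is optimal among the methods of Definition 1. The corresponding exponents for time-varying networks, and for several subproblems per iteration, are not determined here.

## Appendix

### A. Proof of Lemma 1

On $\mathcal U$, we have $\mathrm{Re}\,u^\gamma\ge\cos(\gamma\pi/2)|u|^\gamma$. It remains to work on $\mathcal U^\perp$.

The numerical range $\Lambda$ of $P|_{\mathcal U^\perp}$ is a compact convex subset of $\Lambda_\theta$. It excludes $1$, because

$$
\mathrm{Re}\langle(I-P)z,z\rangle=\tfrac12\sum_{i,j}p_iP_{ij}\|z_i-z_j\|^2
$$

and $\mathcal G$ is strongly connected.

Parametrize $|q|\le1$ by $u=te^{\mathrm i\phi}$, where $(t,\phi)$ ranges over the compact set $|\phi|\le\pi/2$, $0\le t\le2\cos\phi$. Define

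$$
B=e^{-\mathrm i\nu\phi/2}(I-P)+t^\nu e^{\mathrm i\nu\phi/2}P .
$$

Its numerical range consists of the numbers

$$
e^{-\mathrm i\nu\phi/2}(1-\lambda)+t^\nu e^{\mathrm i\nu\phi/2}\lambda,\qquad\lambda\in\Lambda. \tag{13}
$$

We claim that each of them is nonzero, with argument of modulus less than $\nu\pi/4+\theta=\pi/(2\beta)$. The first summand is never zero.

- If $t>0$, then $|\phi|<\pi/2$, so each nonzero summand obeys the claimed bound. By (3), their arguments differ by less than $\nu\pi/2+\theta=\pi$. The sum is therefore nonzero, and its argument lies between theirs.
- If $t=0$, the claim follows from $|\arg(1-\lambda)|<\theta$, which holds on $\Lambda_\theta\setminus\{1\}$.

The same reasoning gives $1-\lambda+u^\nu\lambda\notin(-\infty,0]$ for $|q|\le1$ and $\lambda\in\Lambda$. Hence $M$ is an analytic function of $u^\nu$ near the compact set $\{u^\nu:|q|\le1\}$. Since $\nu\ge1$, this gives the extension of $M$ and the bounds on $M$, $M'$, $K$ and $DK$. Since $\gamma=\nu\beta/2$, it also gives $K=t^\gamma B^{-\beta}$.

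By convexity, the arguments in (13) fill an interval $[a_1,a_2]$ of length less than $\pi$. We use Kato's theorem [20]: if the numerical range of $A$ lies in the closed right half-plane and $0<\beta<1$, then that of $A^\beta$ lies in the sector $|\arg|\le\beta\pi/2$.

Apply it to $e^{-\mathrm ia}B$ for $a=a_1+\pi/2$ and for $a=a_2-\pi/2$. Intersecting the two resulting sectors places the numerical range of $B^\beta$ in the sector with arguments $[\beta a_1,\beta a_2]\subset(-\pi/2,\pi/2)$.

Write $B^\beta=X+\mathrm iY$ with $X,Y$ Hermitian. Then $-CX\preceq Y\preceq CX$, so $\ker X\subset\ker B^\beta=\{0\}$. Thus $B^\beta$, and hence $B^{-\beta}$, has positive definite Hermitian part. Continuity on the compact parameter set makes this uniform, which proves (8). ∎

### B. Proof of Lemma 2

Fix $N$, and put

$$
J=J_N,\qquad X=\big\||u|^{\gamma/2}\psi\big\|_N,\qquad Y=\big\||u|^{\gamma/2}D(u\psi)\big\|_N .
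$$

First compare each iterate with $\psi^*$. Monotonicity gives $\langle\psi-\psi^*/u,r\rangle_N\ge0$. By (8), (10) and the Cauchy–Schwarz inequality,

$$
cX^2\le\langle\psi,K\psi\rangle_N\le\langle\psi,e\rangle_N+\langle\psi^*/u,K\psi-e\rangle_N\le CEJX+E^2J^2 .
$$

Hence $X\le CEJ$.

Next compare consecutive iterates. Monotonicity gives

$$
\langle D(u\psi),D(ur)\rangle_N=\sum_{k\ge1}k^2\varrho^{2k}\langle\psi_k-\psi_{k-1},r_k-r_{k-1}\rangle\ge0 .
$$

Differentiating $ur=-K(u\psi)+ue$ yields

$$
D(ur)=-K\,D(u\psi)-u(DK)\psi-qe+uDe. \tag{14}
$$

Since $\|u\,DK\|\le C|u|^\gamma$, we obtain $cY^2\le Y(CX+EJ)$. Hence $Y\le CEJ$.

Now $uDr=D(ur)+qr$. Together with (14) and $r=-K\psi+e$, this gives

$$
\big\||u|^{1-\gamma/2}Dr\big\|_N\le C(X+Y+EJ)\le CEJ .
$$

Cauchy's coefficient formula, the Cauchy–Schwarz inequality and (9) then imply

$$
k\varrho^k\|r_k\|\le\frac1{2\pi}\int_0^{2\pi}\|Dr(\varrho e^{\mathrm it})\|\,dt\le CEJ^2\le CEN^{1-\gamma}.
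$$

The choice $N=k+1$ proves the residual bound for $k\ge1$. For $k=0$, use $\|r_0\|\le\|r\|_N\le CE$ with $N=2$.

Finally, $|u|\ge1/N$ on the circle, and $\varrho^{2k}\ge1/16$ for $k\le N$. Therefore

$$
\sum_{k=0}^N\|\psi_k\|^2+\sum_{k=1}^Nk^2\|\psi_k-\psi_{k-1}\|^2\le16N^\gamma(X^2+Y^2)\le CE^2N .
$$

The second sum gives (11) by the Cauchy–Schwarz inequality. The first gives some $j\in[N/2,N]$ with $\|\psi_j\|\le CE$, and (11) then bounds $\psi_N$. The case $N=2$ also bounds $\psi_0$ and $\psi_1$. ∎

### C. Proof of Theorem 1

Shift time so that iteration $k_0$ has index $0$. Then (7) remains valid, and (6) becomes

$$
r=-K\psi+e^0,\qquad e^0_n=-\sum_{j=1}^{k_0}K_{n+j}\psi_{-j},\qquad\|\psi_{-j}\|\le CE .
$$

*Step 1: The history.* Integrate along the circle $|\zeta|=1+\delta$ and both sides of the slit $[1,1+\delta]$. By Lemma 1 and Cauchy's formula, for $|q|<1$,

$$
e^0(q)=-\frac1{2\pi\mathrm i}\oint\frac{K(\zeta)}{\zeta-q}\sum_{j=1}^{k_0}\zeta^{-j}\psi_{-j}\,d\zeta .
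$$

The circle contributes at most $CE$ to $e^0$ and to its derivative. At a point $\zeta=1+t$ of the slit, $\|K(\zeta)\|\le Ct^\gamma$, the sum has norm at most $CE/t$, and $|\zeta-q|\ge\max\{t,|u|\}$. Integration gives

$$
\|e^0(q)\|\le CE|u|^{\gamma-1},\qquad\|De^0(q)\|\le CE|u|^{\gamma-2}. \tag{15}
$$

Thus $e^0$ satisfies (10) with $CE$ in place of $E$.

*Step 2: The push-sum error.* Put $\mu_k=\|\psi_k\|+\|r_k\|$. By (7), there are $e_k',e_k''$ of norm at most $\eta_k$ such that $r_k-e_k''\in\mathcal T(\psi_k-e_k')$. Monotonicity with respect to $(\psi^*,0)$ gives

$$
-\langle\psi_k,r_k\rangle\le C(E^2+E\mu_k+\tau^k\mu_k^2). \tag{16}
$$

Fix $\varrho=1-1/N$. Constants in this step may depend on it. Apply (8) and Parseval's identity to the polynomial $\sum_{k\le T}\psi_kq^k$. With all sums over $0\le k\le T$, causality gives

$$
\sum\varrho^{2k}\big(\|\psi_k\|^2+\|(K\psi)_k\|^2\big)\le C\sum\varrho^{2k}\langle\psi_k,(K\psi)_k\rangle .
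$$

Substitute $K\psi=e^0-r$, and use (15), (16) and Young's inequality. This yields

$$
\sum\varrho^{2k}\mu_k^2\le CE^2+C_1\sum\tau^k\varrho^{2k}\mu_k^2. \tag{17}
$$

Choose $k_1$ with $C_1\tau^{k_1}\le1/2$. Since $K_0=I$,

$$
(\hat z_k/p,\hat v_k)=\psi_k+r_k=e_k^0-\sum_{0\le j<k}K_{k-j}\psi_j .
$$

The inclusion (5) is strongly monotone in its unknown. It is solved by $(z_i^*,v_i^*)$ for the data $\hat z_{i,k}=y_i^*+w_{i,k}z_i^*$, $\hat v_{i,k}=v_i^*$, $\zeta_{i,k}=0$. Hence $\mu_k\le C(E+\|\psi_k+r_k\|)$, and induction gives $\mu_k\le CE$ for $k<k_1$.

The terms with $k\ge k_1$ on the right of (17) can be absorbed on the left. It follows that $\mu_k\le CE\varrho^{-k}$. Since $N$ was arbitrary, $\psi$ and $r$ converge for $|q|<1$. Fixing one $\varrho>\tau$ also gives

$$
\eta_k\le CE(k+1)^{-1-\gamma/2}. \tag{18}
$$

*Step 3: The rate.* Put $\tilde\psi=\psi-e'$ and $\tilde r=r-e''$. Then

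$$
\tilde r_k\in\mathcal T\tilde\psi_k,\qquad \tilde r=-K\tilde\psi+e,\qquad e=e^0-Ke'-e''.
$$

By (18), the series $e'$ and $e''$ are bounded by $CE$ on the unit disc, and

$$
\|De'\|_N^2+\|De''\|_N^2\le CE^2\sum_{k\ge1}k^{-\gamma}\varrho^{2k}\le CE^2N^{1-\gamma}.
$$

By (8), (9) and (15), $e$ satisfies (10) with $CE$ in place of $E$. Lemma 2, (7) and (18) prove statement (ii).

*Step 4: Convergence.* Constants may now depend on $k_0$ and $E$. The history is finite and $K$ is bounded, so $e^0$, and hence $e$, is bounded on the unit disc.

The zero set $\mathcal S$ of $\mathcal T$ is nonempty, closed and convex. By Step 3, $(\tilde\psi_k)$ is bounded and all its cluster points lie in $\mathcal S$. By (8), the real operator $M(1)$ is strongly monotone. Hence there is $\psi^\circ\in\mathcal S$ with

$$
\langle M(1)\psi^\circ,\psi-\psi^\circ\rangle\ge0\qquad\text{for all }\psi\in\mathcal S .
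$$

Thus $d_k=\tilde\psi_k-\psi^\circ$ satisfies $\liminf_k\langle d_k,M(1)\psi^\circ\rangle\ge0$.

Since $M(q)-M(1)=O(|u|)$, we can write $\tilde r=-Kd-u^{\gamma-1}M(1)\psi^\circ+\bar e$ with $\bar e$ bounded. Let $\kappa_k>0$ be the coefficients of $u^{\gamma-1}$. They satisfy $\sum_k\kappa_k\varrho^{2k}\le N^{1-\gamma}$. From $\langle d,\tilde r\rangle_N\ge0$, (8) and (9),

$$
c\big\||u|^{\gamma/2}d\big\|_N^2\le-\sum_k\kappa_k\varrho^{2k}\langle d_k,M(1)\psi^\circ\rangle+C\big\||u|^{\gamma/2}d\big\|_N .
$$

The first term on the right is at most $o(N^{1-\gamma})$. Hence $\||u|^{\gamma/2}d\|_N^2=o(N^{1-\gamma})$, and so $\sum_{k\le N}\|d_k\|^2=o(N)$.

Fix $\epsilon\in(0,1/2)$. For large $N$, some $j\in[(1-\epsilon)N,N]$ has $\|d_j\|=o(1)$. By (11), $\limsup_N\|d_N\|\le C\sqrt\epsilon$. Thus $\psi_k\to\psi^\circ$. Together with $r_k\to0$ and $w_k\to p$, this proves statement (i). ∎

### D. Proof of Theorem 2

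*Step 1: The test networks.* The function $\varphi$ is real on $(-1,1)$ and maps the upper half-plane into itself. The Nevanlinna representation [23, Sec. V.4] therefore gives

$$
\varphi(t)=\frac12+\int_{[-1,1]}\frac{t}{1-\rho t}\,d\mu(\rho)
$$

for a positive measure $\mu$. Its odd Taylor coefficients are thus nonnegative. Its even coefficients of positive index vanish, since $\varphi-1/2$ is odd. Also $\varphi'(0)>0$ and $\varphi(1)=1$. Hence $W_m$ is doubly stochastic and irreducible, with diagonal entries at least $1/2$.

The identity $(1-\varphi)/\varphi=((1-t)/(1+t))^\chi$ shows that $\varphi$ maps the unit circle onto $\partial\Lambda_\theta$. Since $W_m$ is normal and the lens is convex, $W_m\in\mathcal W_\theta$. The eigenvalues of all the $W_m$ form a dense subset $Z$ of $\partial\Lambda_\theta$, and $1\in Z$.

*Step 2: Boundedness forces positivity.* For (12), we have $y_i^x=b_i+\omega s_i$ and $y_i^s=a_i-\omega x_i$. Put $G^x(q,\lambda)=\sum_nG_n^x(\lambda)q^n$, define $G^s$ likewise, and let $\Gamma=G^xG^s$. Along an eigenvector of $W$ with eigenvalue $\lambda$, the iterates satisfy the formal identities

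$$
uy^x=\frac{b-\omega G^sa}{1+\omega^2\Gamma},\qquad uy^s=\frac{a+\omega G^xb}{1+\omega^2\Gamma},\qquad x=-G^xy^x,\qquad s=-G^sy^s. \tag{19}
$$

Complex data are allowed by linearity.

Let $\lambda\in Z$ and $a=0$. Boundedness makes $1/(1+\omega^2\Gamma)$ analytic in $|q|<1$ for every $\omega>0$. Thus $\Gamma(\cdot,\lambda)$ is meromorphic and omits $(-\infty,0)$. By the open mapping theorem, it has no poles, and it has no zeros unless it vanishes identically.

The data for which $\mathrm{Res}_k=o(k^{-\gamma})$ on the two-agent network form a linear subspace. Suppose, for a contradiction, that this subspace is all of $\mathbb R^4$.

If $G_0^xG_0^s=0$, then $\Gamma(\cdot,1)\equiv0$. By (19), $\sum_iy^x_{i,k}=\sum_ib_i$ for all $k$ when $a=0$, contrary to the supposition. Hence $G_0^xG_0^s>0$, and we can define the formal series

$$
F=\sqrt\Gamma,\qquad\Sigma=\frac{1-F}{1+F}.
$$

For $\lambda\in Z$, the series $\Sigma(\cdot,\lambda)$ converges on the unit disc, and $|\Sigma|<1$ there.

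For each integer $l\ge1$, the $n$th coefficient of $\Sigma^l$ is a polynomial in $\lambda$ of degree at most $Rn$. It is bounded by $1$ on $Z$, and therefore on $\Lambda_\theta$ by the maximum principle. Hence $|\Sigma(q,\lambda)|^l\le1/(1-|q|)$ for $\lambda\in\Lambda_\theta$. Letting $l\to\infty$ gives $|\Sigma|\le1$, and the inequality is strict because it is strict at $q=0$.

Consequently, $F$ is analytic with positive real part on $\{|q|<1\}\times\mathrm{int}\,\Lambda_\theta$.

*Step 3: Positivity beyond the vertex.* The relation $(1-\lambda)/\lambda=-\varsigma^\nu$ maps $\mathrm{Re}\,\varsigma>0$ conformally onto the exterior of $\Lambda_\theta$, with $\varsigma=1$ corresponding to $\lambda=\infty$. By the maximum principle, a polynomial of degree at most $d$ that is bounded by $1$ on the lens is bounded by $|(1+\varsigma)/(1-\varsigma)|^d$ outside it. This is the Bernstein–Walsh inequality.

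Write $q_t=(1-t)/(1+t)$ and $\ell=(1-\lambda)/\lambda$, and fix $t\in(0,1)$. If $|\ell|<(t/2R)^\nu$, then either $\lambda\in\Lambda_\theta$, or $|\varsigma|<t/2R$ and

$$
q_t\Big|\frac{1+\varsigma}{1-\varsigma}\Big|^R\le\frac{q_t}{q_{t/2}}<1 .
$$

On this disc in the variable $\ell$, the series for $\Sigma^l(q_t,\lambda)$ therefore converges uniformly, with a bound independent of $l$. As in Step 2, $|\Sigma|\le1$ there. The inequality is strict because it is strict at the center $\lambda=1$.

Thus $F(q_t,\cdot)$ has positive real part on this disc, and it is real for real $\lambda$. With $\ell_t=\frac12(t/2R)^\nu$, Harnack's inequality gives

$$
F(q_t,1)\le3F\big(q_t,\,1/(1+\ell_t)\big). \tag{20}
$$

*Step 4: Comparison of two time scales.* Put $\sigma=\ell_t^{1/\chi}<1$. By Step 2, the function

$$
\Phi(\zeta)=F\big(q_{t\sigma/\zeta},\,1/(1+\zeta^\chi)\big)
$$

has positive real part for $\mathrm{Re}\,\zeta>0$, and it is real for $\zeta>0$. Harnack's inequality in the half-plane gives $\Phi(\sigma)\le\Phi(1)/\sigma$. With (20), this reads

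$$
F(q_t,1)\le3\sigma^{-1}F(q_{t\sigma},1/2).
$$

Now $\sigma$ is a constant multiple of $t^{\nu/\chi}$, and $(1-\gamma)\nu/\chi=2\gamma$. Hence $t^{2\gamma}\sigma^{\gamma-1}$ is constant, and

$$
t^{\gamma}F(q_t,1)\le C\,(t\sigma)^{-\gamma}F(q_{t\sigma},1/2). \tag{21}
$$

*Step 5: Contradiction.* If $f_k=o(k^{-\gamma})$, then $(1-q_t)f(q_t)=o(t^\gamma)$ as $t\downarrow0$, because $\gamma<1$. The two-agent network has eigenvalues $1$ and $1/2$.

The residual controls $y_{1,k}+y_{2,k}$. By (19) at $(q_t,1)$, the quantities

$$
\frac1{1+\Gamma},\qquad\frac{G^x}{1+\Gamma},\qquad\frac{G^s}{1+\Gamma}
$$

are all $o(t^\gamma)$. The first shows that $\Gamma\to\infty$. The product of the other two then gives $1/\Gamma=o(t^{2\gamma})$. So the left side of (21) tends to infinity.

The residual also controls $z_{1,k}-z_{2,k}$. By (19) at $(q_t,1/2)$, the quantities

$$
\frac{\Gamma}{1+\Gamma},\qquad\frac{G^x}{1+\Gamma},\qquad\frac{G^s}{1+\Gamma}
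$$

are all $o(t^\gamma)$. The first shows that $\Gamma\to0$. The product of the other two then gives $\Gamma=o(t^{2\gamma})$. Since $t\sigma\to0$, the right side of (21) tends to zero. This contradiction proves the theorem. ∎
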